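# Sharp Bounds on Useless Work in Priority-Scheduled Dijkstra on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dijkstra's algorithm can be parallelized by relaxing, in each phase, the $P$ active nodes of smallest tentative distance. Nodes that are relaxed too early cause useless work. For Erdős–Rényi graphs with edge probability $p\ge(1+\epsilon)\ln n/n$ and uniform weights, Wimmer, Cederman, Versaci, Träff and Tsigas bounded the useless work of a single phase. Their bound assumes a conjecture and depends on distance gaps that arise during the run.

We determine the useless work of the whole execution in the same model, without any conjecture. For $P=o(n/\ln n)$ we give an explicit formula that holds with high probability, up to a factor $1+o(1)$ and an additive $o(P)$. For every $P$, the algorithm performs $O(P\ln n)$ useless relaxations and at most $n/P+O(\ln n)$ phases, in probability.

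We also let an adversary hide $\rho\ge1$ nodes other than the minimum in every phase. If $P\ge 2$ and $P\rho\le n^{1-\epsilon}$, the useless work is $O(P(\tau+\rho/\ln n))$ with high probability, for an explicit $\tau\le\ln n$. This is tight for constant $p$ when $\max\{P,\rho\}\ge2\ln n$.

## 1 Introduction

A priority scheduler turns Dijkstra's algorithm into a parallel algorithm: each node relaxation is a task, and its priority is the tentative distance. The price is that a node may be relaxed before its distance is final, so that the work must be repeated.

Wimmer et al. [8] studied this cost on randomly weighted Erdős–Rényi graphs. Their main analytical result, Theorem 5, bounds the expected useless work of phase $t$ by
$$\sum_{j=1}^{P}\Bigg[1-\prod_{i=1}^{j-1}\prod_{\ell=1}^{n-1}\Big(1-\frac{(p\,h_t(i,j))^\ell}{\ell!}\Big)^{\frac{(n-2)!}{(n-1-\ell)!}}\Bigg],$$
where $h_t(i,j)$ is the gap between the $i$-th and $j$-th smallest tentative distances of active nodes. The proof assumes a conjecture, and the gaps are obtained by simulation. The theorem therefore gives no bound on the total in terms of $n$, $p$ and $P$.

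Other analyses concern different algorithms or give much larger bounds. On random digraphs, the criteria of Crauser et al. [3] avoid useless work with $O(n^{1/3})$ phases. The $\Delta$-stepping algorithm [7] achieves polylogarithmic time on such graphs while allowing $O(n)$ reinsertions. Dong et al. [4] analyze the algorithm considered here on arbitrary graphs, under the name $\rho$-stepping. They bound the number of relaxations of each node by the depth of the shortest path tree, which gives $O(n\ln n)$ in total on our graphs. For a sequential $k$-relaxed scheduler, Alistarh et al. [2] prove an overhead of $O(\mathrm{poly}(k)\,d_{\max}/w_{\min})$. Here $d_{\max}$ is the largest distance and $w_{\min}$ the smallest weight, and on our graphs their ratio has order $n\ln n$.

In this paper we replace the conditional bound of [8] by unconditional, matching upper and lower bounds for the whole execution, for all $P=o(n/\ln n)$. Essentially all useless work occurs in at most $\ln n$ initial phases, in agreement with the simulations in [8]. We also show that the number of phases is optimal up to a constant factor, in probability, for every $P$. Finally, we bound the cost of adversarial $\rho$-relaxation when $P\rho\le n^{1-\epsilon}$ and the minimum is never hidden.

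## 2 The model

### 2.1 Formal model

Fix $\epsilon\in(0,1]$. The undirected graph $G$ has $n$ nodes. Each edge is present independently with probability $p\ge(1+\epsilon)\ln n/n$ and has an independent weight, uniform in $(0,1]$. The source $s$ is independent of $G$. We write
$$L=\ln n,\qquad d=np,\qquad \mu_t(x)=x^t/t!,\qquad \mu_t=\mu_t(L).$$
We multiply all weights by $d$, which does not affect the algorithm. Equivalently, each pair of nodes receives a weight $w$ uniform in $(0,n]$, and it is an edge if $w\le d$.

Tentative distances are called *labels*. Initially $s$ has label $0$ and is the only *active* node, and all other labels are infinite. In phase $t=0,1,\dots$ a set $\Phi_t$ of active nodes is *relaxed*. Each $u\in\Phi_t$ offers each neighbor $v$ the label that $u$ had at the start of the phase, plus $w(u,v)$. Every node keeps the minimum of its label and its offers. Nodes whose label drops become or remain active, and the other nodes of $\Phi_t$ become inactive.

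With an *ideal priority queue*, $\Phi_t$ consists of the $P$ active nodes with the smallest labels, or of all active nodes if there are fewer. A node is *settled* if its label equals its distance from $s$. A relaxation is *useless* if the node is not settled at the start of the phase. Let $W$ be the total number of useless relaxations and $T$ the number of phases.

The parameters may depend on $n$, and implicit constants may depend on $\epsilon$. "W.h.p." means with probability tending to $1$. We say that $X=O(a_n)$ *in probability* if for every $\gamma>0$ there is a $C$ with $\Pr[X>Ca_n]\le\gamma$ for all large $n$.

### 2.2 $\rho$-relaxation

In each phase a *$\rho$-relaxed scheduler* hides at most $\rho$ active nodes, but never the one with the smallest label. The $P$ smallest of the remaining active nodes are relaxed, or all of them if there are fewer. The scheduler may know the entire input. The ideal queue is the case $\rho=0$.

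This is the structural relaxation of [8, Section 5.3], together with the guarantee on the minimum that the simulator of [8] provides.

## 3 Theoretical analysis

### 3.1 Useless work

For $P=o(n/L)$ define
$$\tau=\min\{t\ge0:\mu_t\ge P\},\qquad \Psi=\sum_{t=1}^{\tau-1}\Big(\min\{P,(np)^t\}-\frac{(\ln n)^t}{t!}\Big).$$
Since $\mu_{\lfloor L\rfloor}=\Theta(n/\sqrt L)$, we have $\tau\le L$ for large $n$. Informally, phase $t<\tau$ relaxes about $\min\{P,d^t\}$ nodes, while only about $\mu_t$ nodes have a shortest path with $t$ edges. The main theorem says that this shortage accounts for essentially all useless work.

**Theorem 1.** *With an ideal priority queue and $1\le P=o(n/\ln n)$, w.h.p.*
$$W=(1+o(1))\,\Psi+o(P).$$
*Moreover, for fixed $\delta>0$, w.h.p. $W=0$ if $P\le(1-\delta)\ln n$, and w.h.p. $W>0$ if $P\ge(1+\delta)\ln n$.*

**Theorem 2.** *With an ideal priority queue and any $1\le P\le n$, in probability*
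$$W=O(P\ln n)\qquad\text{and}\qquad T\le n/P+O(\ln n).$$

**Remark 1.** If $P=n^{\alpha+o(1)}$ with fixed $0<\alpha<1$, then w.h.p. $W=(c_\alpha+o(1))P\ln n$, where $c_\alpha\in(0,1)$ solves $c\ln(e/c)=\alpha$. For example, $c_{1/2}\approx0.187$. If $p$ is constant and $P\sim(\ln n)^a$ for a fixed non-integer $a>1$, then w.h.p. $W=(\lfloor a\rfloor+o(1))P$. For $P=\lceil n/\ln n\rceil$, Theorem 2 gives $O(n)$ relaxations in $O(\ln n)$ phases.

**Remark 2.** Conjecture 1 of [8] states that two nodes relaxed in the same phase are no more likely to be joined by a path below a given weight than two random nodes are. As stated, this fails for $P\ge2$. The first two nodes of phase 1 are w.h.p. joined through $s$ by a path of weight less than $\ln L$. For two random nodes this probability is $O(L/n)$, by the path count in Lemma 3 below. The example refutes the assumption, though not by itself the inequality derived from it.

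### 3.2 Proofs and lemmata

We first describe the shortest path tree and count the paths that can cause useless work. We then show that, after a warm-up, each phase relaxes labels from a narrow window only, so that little work is wasted. Finally we analyze the warm-up.

#### 3.2.1 The shortest path tree

Almost surely, paths with different edge sets have different weights. Let $v_1=s,v_2,\dots,v_n$ be the nodes in order of distance. We call $k$ the *rank* of $v_k$ and write $D_k$ for its distance. The words parent, ancestor and depth refer to the shortest path tree.

In a *random recursive tree*, the parent of node $k$ is uniform in $\{1,\dots,k-1\}$, independently for all $k$. For complete graphs with exponential weights the following description is classical [1, 6]. We transfer it to our model.

**Lemma 1.** *One can couple $G$ with a random recursive tree and with exponential variables $\xi_k$ of mean $n/(k(n-k))$, $1\le k<n$, where the tree and the $\xi_k$ are mutually independent, so that w.h.p. the following holds. The graph is connected, its shortest path tree is the recursive tree, and $D_{k+1}-D_k=\xi_k$ for all $k$. For every $\omega\to\infty$, w.h.p.*
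$$\Big|D_k-\ln\frac{kn}{n-k+1}\Big|\le\omega\quad\text{for all }k.\tag{1}$$

*Proof.* Consider first the complete graph with exponential weights of mean $n$. By memorylessness, once $k$ nodes have been reached, the next one is reached at rate $k(n-k)/n$ and has a uniform parent. This gives the tree and the $\xi_k$. Since $\mathbb E\xi_k=1/k+1/(n-k)$, we have $\mathbb ED_k=\ln\frac{kn}{n-k+1}+O(1)$ and $\sum_k\operatorname{Var}\xi_k=O(1)$. Kolmogorov's inequality gives (1). In particular, $D_n<3L$ w.h.p.

Apply (1) with $\omega=\epsilon L/4$. A tree edge $v_iv_k$ with $i<k$ and weight above $(1+\epsilon)L$ must then satisfy $i(n-k+1)<n^{1-\epsilon/2}$. There are $O(n^{1-\epsilon/2}L)$ such pairs. All have $k>n/2$, so each is a tree edge with probability $O(1/n)$. Hence w.h.p. all tree edges have weight at most $d$.

Now compare the laws of $\min\{w,3L\}$ for $w$ exponential with mean $n$ and for $w$ uniform in $(0,n]$. Their squared Hellinger distance is at most
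$$\frac1n\int_0^{3L}\big(1-e^{-x/2n}\big)^2dx+\Big(\sqrt{1-3L/n}-e^{-3L/2n}\Big)^2=O(L^3/n^3).$$
The sum over all pairs of nodes is $o(1)$. The two complete graphs can therefore be coupled so that w.h.p. their edges of weight below $3L$ coincide, including the weights. They then have the same tree and distances. Deleting the edges heavier than $d$ changes neither. ∎

From now on, probabilities concerning the tree and the distances are computed in this model. Let $Y_t(k)$ be the number of nodes of depth $t$ among $v_1,\dots,v_k$, and let $H=\lceil3L\rceil$. The following properties of random recursive trees are known.

**Lemma 2.**

(a) *For $j<i$, node $v_j$ is an ancestor of $v_i$ with probability $1/j$.*

(b) *Delete the edges among $v_1,\dots,v_i$ from the tree on $v_1,\dots,v_m$. Given their node sets, the $i$ components are random recursive trees. For $a\le m-i$, a given component has more than $a$ nodes with probability $\prod_{l=0}^{a-1}\big(1-\frac{i-1}{m-1-l}\big)$.*

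(c) *We have $\mathbb EY_t(n)\le\mu_t(L+1)$ and $\sum_tx^t\,\mathbb EY_t(n)\le e^{x(L+1)}$ for $x>0$. W.h.p. every tree path from $s$ has at most $H$ nodes.*

(d) *If $k\to\infty$ and $1\le t\le\ln k$, then w.h.p. $Y_t(k)\ge\mu_t(\ln k)/L$. If also $t=o(\ln k)$, then w.h.p. $Y_t(k)=(1+o(1))\mu_t(\ln k)$.*

*Proof.* For (a), the path from $v_i$ to the root enters $\{v_1,\dots,v_j\}$ at a uniform node. In (b) the component sizes evolve as a Pólya urn, so they form a uniform composition of $m$ into $i$ parts. Part (c) follows from $\sum_tx^t\,\mathbb EY_t(n)=\prod_{j<n}(1+x/j)$, with $x=e$ for the last claim.

For (d) we use a theorem of Fuchs, Hwang and Neininger [5]. If $t\ge1$ and $t/\ln k\to\beta\in[0,e)$, then $\mathbb EY_t(k)\sim\mu_t(\ln k)/\Gamma(1+\beta)$, and $Y_t(k)/\mathbb EY_t(k)$ converges in distribution to a variable $X_\beta$ of mean $1$. Here $X_0=1$, and $X_\beta$ has the law of $\beta U^\beta X_\beta+(1-U)^\beta X'_\beta$, where $U$ is uniform in $(0,1)$, $X'_\beta$ is a copy of $X_\beta$, and the three variables are independent. For $\beta>0$ this gives $\Pr[X_\beta=0]=\Pr[X_\beta=0]^2$, so $X_\beta>0$ almost surely. Part (d) follows by passing to subsequences. ∎

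#### 3.2.2 Counting paths

A *detour* is a simple path from $s$ that is not a shortest path. Its *excess* is its weight minus the distance of its endpoint.

Every finite label in phase $t$ is the weight of a path from $s$ with at most $t$ edges. Since labels only decrease, this path is simple, and different relaxations have different paths. Useless relaxations thus correspond to distinct detours.

Let $N(r)$ count the detours of weight at most $r$. Let $N(r,h)$ count those among them that have excess at most $h$ and whose endpoint is joined to its parent by an edge of weight at most $h$. Part (a) below is the usual first-moment count, as in [7, 8].

**Lemma 3.** *Let $r\ge0$ and $h>0$.*

(a) *The expected number of simple paths from $s$ with $t$ edges and weight at most $r$ is at most $\mu_t(r)$. The expected number of simple paths of weight at most $r$ between two given distinct nodes is at most $e^r/n$.*

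(b) *The expected number of detours with $t$ edges and weight at most $r$ is at most $t^2\mu_t(r)e^r/n$.*

(c) *$\mathbb EN(r)\le2e^{2r}/n$ and $\mathbb EN(r,h)=O(h^2e^{2r}/n)$.*

*Proof.* Each free node of a path has at most $n$ choices, and each weight has density at most $1/n$. The relevant simplex has volume $r^t/t!$. This proves (a).

Let $\pi$ be a detour to $v$, and let $\pi^*$ be the shortest path to $v$. Let $b$ be the first node of their longest common suffix. Let $a$ be the last node before $b$ on $\pi^*$ that lies on $\pi$. Then $a$ precedes $b$ on $\pi$, and these two nodes split $\pi$ as $\pi_1\pi_2\pi_3$. The part $\pi_4$ of $\pi^*$ from $a$ to $b$ is edge-disjoint from $\pi$. Moreover, $w(\pi_2)-w(\pi_4)$ is positive and at most the excess of $\pi$. Summing (a) over the choices of $a$ and $b$ proves (b).

For (c), write $x_i=w(\pi_i)$. Summing over the number of edges, the weights $x_2$ and $x_4$ are counted by the measure $e^x\,dx$. The paths $\pi_1$ and $\pi_3$ may be empty, so $x_1$ and $x_3$ are counted by the measure $\nu$ consisting of $e^x\,dx$ and a unit mass at $0$. Note that $\int e^{-2x}d\nu=2$. The configuration has one more edge than it has free nodes, which contributes a factor $1/n$. Integrating over $x_4<x_2\le r-x_1-x_3$ gives
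$$\mathbb EN(r)\le\frac1n\iint\tfrac12e^{2(r-x_1-x_3)}\,d\nu(x_1)\,d\nu(x_3)=\frac{2e^{2r}}n.$$

This also covers $h\ge1$, so let $h<1$. For $N(r,h)$ we have $x_4\in[x_2-h,x_2]$, and the last edge of $\pi_4\pi_3$ has weight at most $h$. Nonempty paths whose last edge has weight at most $h$ are counted by the convolution $\nu_h$ of $\nu$ with Lebesgue measure on $[0,h]$.

If $\pi_3$ is nonempty, the range of $x_4$ has mass at most $he^{x_2}$, and $\int e^{-2x}d\nu_h\le2h$. This case contributes at most $2h^2e^{2r}/n$.

If $\pi_3$ is empty, we use
$$\nu_h([x_2-h,x_2])\le h^2e^{x_2}+h\,\mathbf 1[x_2\le2h].$$
The two terms contribute $O(h^2e^{2r}/n)$ and $O(h^2e^r/n)$. ∎

#### 3.2.3 Progress of the algorithm

**Lemma 4.** *If $\rho=0$ and $P=o(n/L)$, then w.h.p. $|\Phi_t|=(1+o(1))\min\{P,d^t\}$, uniformly for $1\le t\le L$.*

*Proof.* Let $V_t$ be the $t$-th breadth-first layer around $s$, and let $t_*$ be the least $t\ge1$ with $d^t\ge P$. Given the earlier layers, $|V_t|$ is binomial with parameters $n-\sum_{j<t}|V_j|$ and $1-(1-p)^{|V_{t-1}|}$. By induction and Chebyshev's inequality, for $t<t_*$,
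$$|V_t|=d\,|V_{t-1}|\big(1+O(d^{-t/3}+d^t/n)\big),$$
except with probability $O(d^{-t/3})$. The relative errors and the failure probabilities each sum to $o(1)$. So w.h.p. $|V_t|=(1+o(1))d^t$ for all $t<t_*$, and one more step gives $|V_{t_*}|\ge(1-o(1))P$. Since $\Phi_t\subseteq V_1\cup\dots\cup V_t$, the upper bound follows.

W.h.p. every set of $k\le\epsilon n/8$ nodes has at least $k$ neighbors outside it. Indeed, the failure probability is at most
$$\sum_k\binom nk\sum_{j<k}\binom nj(kp)^j(1-p)^{k(n-2k)}\le\sum_{k\ge1}\big(e\,n\,d\,e^{-(1-\epsilon/4)d}\big)^k=o(1).$$
The set of nodes relaxed before phase $t\le L$ has size $o(n)$, and its outside neighbors are active. Hence $|\Phi_t|\ge|\Phi_{t'}|$ for all $t'<t$.

If an earlier phase relaxed $P$ nodes, it follows that $|\Phi_t|=P$. Otherwise all earlier phases relaxed every active node, so all of $V_t$ is active in phase $t$. This proves the lower bound for $t\le t_*$, and monotonicity proves it for larger $t$. ∎

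The rest of this subsection allows any $\rho$. A node is *finished* once it has been relaxed while settled. A node other than $s$ is settled exactly when its parent is finished. Hence the first unfinished node on a tree path from $s$ is active and settled.

Let $f_t$ be the largest $k$ such that $v_1,\dots,v_k$ are all finished at the start of phase $t$. The active node with the smallest label is $v_{f_t+1}$, so $f_t$ increases in every phase.

A phase is *$r$-low* if it relaxes $P$ nodes, all with labels at most $r$. Otherwise it is *$r$-high*. An $r$-high phase leaves at most $\rho$ active nodes with label at most $r$ unrelaxed, and we say that it *skips* them. For $\rho=0$ no node is skipped, which gives the familiar progress argument for stepping algorithms [4, 7]:

> **(A)** If $\rho=0$, then after $j$ phases that are $r$-high, every node of distance at most $r$ and depth less than $j$ is finished.

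Put
$$J=\begin{cases}H&\rho=0,\\2\rho H^3&\rho\ge1,\end{cases}\qquad Z=PJ+P+\rho,\qquad z=Z/n.$$

**Lemma 5.** *W.h.p., for every $\rho$-relaxed scheduler and every $k$, at most $J$ phases with $f_t<k$ are $D_k$-high.*

*Proof.* For $\rho=0$ this follows from (A) and Lemma 2(c).

Let $\rho\ge1$, and let $j$ range over the powers of two. By Lemma 2(b), the subtree of a node with rank in $(j,2j]$ contains more than $H$ nodes of rank at most $2j$ with probability at most $2^{-H}$. W.h.p. this happens for no node.

Fix $j$ and put $k'=\min\{2j,k\}$. Consider the first $H$ phases that are $D_k$-high and have $j\le f_t<k'$. If a node of rank at most $k'$ is unfinished after them, then one of these phases skipped the first unfinished node on its tree path. There are at most $\rho H$ such skipped nodes, and their ranks lie in $(j,2j]$. So at most $\rho H^2$ nodes of rank at most $k'$ remain unfinished. Each further phase with $f_t<k'$ finishes one of them.

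Summing over $j$ and adding phase $0$ gives at most $H(H+\rho H^2)\le J$ phases. ∎

The *warm-up* consists of the phases with $f_t<4Z$.

**Lemma 6.** *Suppose that $z\to0$, and that $z\le n^{-\epsilon/2}$ if $\rho\ge1$. W.h.p. the following holds for every $\rho$-relaxed scheduler.*

(a) *$N(D_{14Z})=o(Z)$, and the warm-up contains at most $6Z$ relaxations.*

(b) *At most $Zz^{1/7}$ useless relaxations occur after the warm-up.*

*Proof.* We use (1) with $e^\omega=z^{-1/20}$.

(a) We have $D_{14Z}\le\ln(28Z)+\omega$. By Lemma 3(c), the expected number of detours below this bound is $O(Zz^{9/10})$, so $N(D_{14Z})=o(Z)$ w.h.p. The $D_{4Z}$-high phases of the warm-up contain at most $PJ\le Z$ relaxations, by Lemma 5. The $D_{4Z}$-low phases contain at most $4Z+N(D_{4Z})\le5Z$.

(b) *The window.* Let $4Z\le k\le n-4Z$. Each of $v_{k+2},\dots,v_{k+4Z}$ independently has its parent among $v_1,\dots,v_k$ with probability at least $1/2$. By Hoeffding's inequality, more than $Z$ of them do, except with probability $e^{-(Z-1)/2}=O(n^{-3/2})$. So w.h.p. this holds for all such $k$.

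Suppose that $f_t=k$. These more than $Z$ nodes are then settled. Those already finished were relaxed in $D_{k+1}$-high phases, so by Lemma 5 there are at most $PJ$ of them. More than $P+\rho$ are therefore active, and phase $t$ relaxes no label above $D_{k+4Z}$.

Now let $v_i$ be relaxed uselessly in this phase, with label $x$. Its parent $v_j$ is unfinished, and so
$$D_k<D_j<D_i<x\le D_{k+4Z}.\tag{2}$$
In particular $k<j<i<k+4Z$. These last inequalities also hold when $f_t=k>n-4Z$.

*The middle phases.* Put $\eta=z^{1/6}$ and $u=\lceil\eta n\rceil$, and consider the phases with $4Z\le k=f_t<n-u$. The variables $\xi_k,\dots,\xi_{k+4Z-1}$ have means at most $2/(\eta k)$. A sum of $4Z$ independent exponentials of mean $1$ exceeds $8Z$ with probability at most $(2/e)^{4Z}=o(1/n)$. Hence w.h.p., for all these $k$,
$$D_{k+4Z}-D_k\le\frac{16Z}{\eta k},\qquad D_{k+4Z}\le\ln\frac{4k}\eta+\omega.$$
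By (2), the phases with $\kappa\le f_t<2\kappa$ waste at most
$$N\Big(\ln\frac{8\kappa}\eta+\omega,\ \frac{16Z}{\eta\kappa}\Big)$$
relaxations. By Lemma 3(c), this has expectation $O(Zz\,e^{2\omega}\eta^{-4})=O(Zz^{7/30})$. The sum over the $O(\ln(1/z))$ values $\kappa=4Z,8Z,\dots$ is $O(\eta Z)$.

*The final phases.* Let $f_t\ge n-u$. Let $Q$ count the pairs $(j,i)$ with $n-u<j<i<j+4Z$ for which $v_j$ is an ancestor of $v_i$. By Lemma 2(a), $\mathbb EQ=O(\eta Z)$.

If $\rho=0$, a phase that relaxes $v_i$ uselessly is $D_i$-high, so it finishes a proper ancestor $v_j$ of $v_i$. Since $f_t<j<i<f_t+4Z$, the pair $(j,i)$ is counted by $Q$, and no pair occurs twice. So the final phases waste at most $Q$ relaxations.

If $\rho\ge1$, the pairs formed by a node and its parent show that at most $Q$ different nodes are relaxed uselessly. We show that each of them is relaxed $O(1)$ times in the final phases.

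Let $S$ be the set of the last $u$ nodes. Dijkstra's algorithm determines the complement of $S$ without inspecting any pair inside $S$. Given $S$, the weights inside $S$ therefore have their original law. Put $q=\lceil12/\epsilon\rceil+2$. Since $\eta\le n^{-\epsilon/12}$, the expected number of $q$-node trees inside $S$ with all edge weights at most $5L$ is $O(n(\eta L)^{q-1})=o(1)$. So w.h.p. the edges of weight at most $5L$ inside $S$ form components with fewer than $q$ nodes.

A given node has fewer than $q$ incident edges of weight at most $(1+\epsilon)L$ with probability $O(L^qn^{-1-\epsilon})$. Hence w.h.p. every node of $S$ has such an edge leaving $S$. When the final phases begin, all labels are therefore at most $D_n+2L\le5L$. Any later label arises from one of these labels along a simple path inside $S$ whose edges weigh at most $5L$. At most $q!$ such paths end at a given node.

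In both cases the final phases waste $O(Q)$ relaxations. Since $\eta=o(z^{1/7})$, Markov's inequality completes the proof. ∎

Combining (A) with Lemma 6(a) gives:

> **(B)** If $\rho=0$ and more than $6Z$ nodes have distance at most $r$ and depth at most $j$, then at most $j$ phases of the warm-up are $r$-high.

#### 3.2.4 The ideal priority queue

**Proof (Theorem 1).** For $P=1$ the algorithm is Dijkstra's, so assume $P\ge2$. We have $Z=\Theta(PL)=o(n)$, so Lemma 6 applies. By passing to subsequences we may assume that $\ln P/L\to\alpha\in[0,1]$. All estimates below hold w.h.p.

Put $g(x,y)=x\ln(ey/x)$, which increases in $x$ on $(0,y]$. For fixed $0<x\le y$, Stirling's formula shows that both $\mu_{\lfloor xL\rfloor}(yL)$ and $\sum_{t\le xL}\mu_t(yL)$ equal $n^{g(x,y)+o(1)}$.

*Lower bound for $\alpha>0$.* Let $c_\alpha\in(0,1]$ solve $g(c_\alpha,1)=\alpha$. Then $\tau=(c_\alpha+o(1))L$. For fixed $x<c_\alpha$ and $L/\ln L\le t\le xL$, we have $d^t\ge P$ and $\mu_t=o(P)$. Hence $\Psi=(c_\alpha+o(1))PL$.

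By Lemma 4, the phases $t\le xL$ contain $(x-o(1))PL$ relaxations. The useful ones concern distinct nodes of depth at most $xL$, and by Lemma 2(c) there are $o(P)$ such nodes. So $W\ge(c_\alpha-o(1))PL$.

By Lemma 6(b), only $o(PL)$ relaxations are wasted after the warm-up. For $\alpha>0$ it remains to bound the waste during the warm-up.

*Upper bound for $\alpha=1$.* Fix $\gamma>0$. By Lemma 2(c) with $x=1+\gamma$, only $n^{1-\Omega(1)}=o(Z)$ nodes have depth above $(1+\gamma)L$. By (B), at most $(1+\gamma)L$ phases of the warm-up are $D_{14Z}$-high. The other phases waste at most $N(D_{14Z})=o(PL)$ relaxations. Letting $\gamma\to0$ gives the claim, since $c_1=1$.

*Upper bound for $0<\alpha<1$.* For $y\in(\alpha,1]$ let $x(y)\in(0,y)$ solve $g(x(y),y)=\alpha$. This function is continuous and decreasing, and $x(1)=c_\alpha$. We claim that for fixed $y\in(\alpha,1)$,
$$\text{only }o(L)\text{ warm-up phases with }t\ge x(y)L\text{ are }yL\text{-high}.\tag{3}$$

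Given $x'\in(x(y),y)$, choose $y'\in(x',y)$ with $g(x',y')>\alpha$, and let $k=\lceil n^{y'}\rceil$. Then $D_k\le yL$ by (1), and $Y_{\lfloor x'L\rfloor}(k)>6Z$ by Lemma 2(d). By (B), at most $x'L$ phases of the warm-up are $yL$-high.

Now let $0<x''<x(y)$. By Lemma 3(a), fewer than $P$ simple paths from $s$ have at most $x''L$ edges and weight at most $yL$. So all phases $t\le x''L$ are $yL$-high. They belong to the warm-up, because $f_t\le Pt<4Z$. Letting $x'$ and $x''$ tend to $x(y)$ proves (3).

Fix a small $\gamma>0$. Choose levels
$$1-\gamma=y_0>y_1>\dots>y_m=(1+3\alpha)/4$$
so finely spaced that $g(x_{i+1},y_i)\le\alpha+\gamma/2$ for all $i<m$, where $x_i=x(y_i)$. The phases with $t<x_0L$ waste at most $(x_0+o(1))PL$ relaxations. Assign level $y_i$ to the warm-up phases with $x_iL\le t<x_{i+1}L$, and level $y_m$ to those with $t\ge x_mL$.

By (3), only $o(L)$ phases of level $y_i$ are $y_iL$-high, and they waste $o(PL)$ relaxations. For $i<m$, each useless relaxation in a $y_iL$-low phase of level $y_i$ gives a detour with at most $x_{i+1}L$ edges and weight at most $y_iL$. By Lemma 3(b), the expected number of these detours is at most
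$$n^{g(x_{i+1},y_i)+y_i-1+o(1)}\le n^{\alpha-\gamma/2+o(1)}=o(P).$$
For $i=m$ we use $\mathbb EN(y_mL)\le2n^{2y_m-1}=o(P)$. Thus $W\le(x(1-\gamma)+o(1))PL$, and we let $\gamma\to0$.

*Lower bound for $\alpha=0$.* Now $1\le\tau=o(L)$, so the ratios $\mu_t/\mu_{t-1}=L/t$ tend to infinity uniformly for $t\le\tau$. Since $\mu_{\tau-1}<P$, Lemma 2(c,d) gives
$$\sum_{t=1}^{\tau-2}\big(\mu_t+Y_t(n)\big)=o(P),\qquad\sum_{t=1}^{\tau-1}Y_t(n)=\sum_{t=1}^{\tau-1}\mu_t+o(P)=O(P).\tag{4}$$
By Lemma 4,
$$W\ge\sum_{t=1}^{\tau-1}\big(|\Phi_t|-Y_t(n)\big)\ge(1-o(1))\Psi-o(P).$$

*Upper bound for $\alpha=0$.* Here $Zz^{1/7}<1$, so no work is wasted after the warm-up. Put
$$\tau'=\tau+\Big\lceil\frac{\tau\ln10+\ln2}{\ln(L/(20\tau))}\Big\rceil.$$
For large $n$ we have $\tau'\le2\tau$, and hence
$$\mu_{\tau'}(L/10)\ge10^{-\tau}\mu_\tau\Big(\frac L{20\tau}\Big)^{\tau'-\tau}\ge2P.$$
We first show that no phase $t\ge\tau'$ wastes work.

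Let $k_1=\lceil n^{1/10}\rceil$ and $k_2=\lceil n^{2/5}\rceil$. We use three facts.

1. $N(D_{k_2})=0$, by (1) and Lemma 3(c).
2. Each of $v_1,\dots,v_{k_1}$ has at least $L/40$ children with rank in $(k_1,k_2]$. The number of such children is a sum of independent indicators with mean $(0.3+o(1))L$. By Chernoff's bound, a given node fails with probability at most $n^{-0.12}$.
3. At most $L/100$ phases of the warm-up are $D_{k_1}$-high. This follows from (B), because $Y_{\lfloor L/100\rfloor}(k_1)=n^{\Omega(1)}>6Z$.

By Lemma 2(d), $Y_{\tau'}(k_1)>P$. If all phases before $\tau'$ are $D_{k_1}$-high, then by (A) these $Y_{\tau'}(k_1)$ nodes are settled and active in phase $\tau'$. In every case, therefore, some phase $t_1\le\tau'$ is $D_{k_1}$-low.

By fact 1, phase $t_1$ finishes $P$ nodes of rank at most $k_1$. By fact 2, it settles and activates at least $PL/40$ nodes with rank in $(k_1,k_2]$. These can be relaxed only in $D_{k_1}$-high phases. By fact 3, more than $P$ of them stay active until the warm-up ends. So all warm-up phases from $t_1$ on are $D_{k_2}$-low, and by fact 1 they waste nothing.

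Suppose first that $\tau>(\ln L)/10$. Since $d\ge L$ and $P\le L^\tau/\tau!$, at least $\ln(\tau!)/\ln L-1$ indices $1\le t<\tau$ satisfy $d^t\ge P$. By (4), $\Psi/P=\Omega(\tau\ln\tau/\ln L)$, which tends to infinity. Also,
$$\frac{\tau/\ln(L/\tau)}{\tau\ln\tau/\ln L}=\frac1{\ln\tau}+\frac1{\ln(L/\tau)}\to0,$$
so $(\tau'-\tau)P=o(\Psi)$. Lemma 4 now gives $W\le\sum_{t=1}^{\tau'-1}|\Phi_t|\le(1+o(1))\Psi$.

Suppose finally that $\tau\le(\ln L)/10$. Then $\tau'=\tau+1$, so only phases $1,\dots,\tau$ can waste work. Fix a small $\gamma>0$ and put $r=(1-\gamma/\tau)L$. By Lemma 3(b), the expected number of detours with at most $\tau$ edges and weight at most $r$ is at most $\tau^3L^\tau e^{-\gamma L/\tau}=o(1)$. So up to phase $\tau$, every label at most $r$ is final.

Let $M_t$ count the nodes of depth $t$ and distance at most $r$. By (1), $M_t$ lies between $Y_t(\lfloor e^r/L\rfloor)$ and $Y_t(\lceil e^rL\rceil)$. Lemma 2(d) gives
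$$M_t=(1+o(1))(1-\gamma/\tau)^t\mu_t\qquad\text{for }t\in\{\tau-1,\tau\},\ t\ge1.$$
If $\tau\ge2$, then $(1-\gamma/\tau)^{\tau-1}\le e^{-\gamma/2}$, and with (4) we obtain $M_1+\dots+M_{\tau-1}<P$. Hence all phases before $\tau$ are $r$-high. This is trivially true for $\tau=1$ as well.

By (A), each phase $t\le\tau$ therefore performs at least $\min\{P,M_t\}$ useful relaxations. Phase $\tau$ wastes at most $(\gamma+o(1))P$ relaxations. If $\tau\ge2$, phase $\tau-1$ wastes at most $|\Phi_{\tau-1}|-\mu_{\tau-1}+(\gamma+o(1))P$. By Lemma 4 and (4),
$$W\le(1+o(1))\Psi+(2\gamma+o(1))P,$$
and we let $\gamma\to0$.

*The threshold.* If $2\le P\le(1-\delta)L$, then $\tau=1$. Taking $\gamma<\delta$ above gives $M_1\ge P$, so $W=0$. If $P\ge(1+\delta)L$, then $|\Phi_1|=(1+o(1))\min\{P,d\}$ exceeds $Y_1(n)=(1+o(1))L$, so $W>0$. ∎

**Proof (Theorem 2).** By passing to subsequences, assume that $P=o(n/L)$ or $P=\Omega(n/L)$. In the first case Lemma 6 gives $W\le7Z=O(PL)$ w.h.p.

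In the second case let $k=\lceil n/2\rceil$. Among the phases with $f_t<k$, the $D_k$-high ones waste at most $PH$ relaxations by Lemma 5, and the others waste at most $N(D_k)$. Since (1) holds for every $\omega\to\infty$, we have $D_k\le L+O(1)$ in probability. Lemma 3(c) then gives $N(D_k)=O(n)$ in probability.

If $f_t\ge k$, a phase that relaxes $v$ uselessly finishes a proper ancestor of $v$ with rank above $k$. By Lemma 2(a), the expected number of such pairs is at most $n\sum_{j>k}1/j\le n$. Thus $W=O(PL+n)=O(PL)$ in probability.

A phase with fewer than $P$ relaxations is $D_n$-high, so Lemma 5 gives $T\le H+(n+W)/P$. ∎

The bound on $T$ is optimal up to a constant factor. Every schedule needs at least $n/P$ phases, and at least as many phases as the depth of the tree. By Lemma 2(d), this depth is w.h.p. at least $\lfloor L\rfloor$.

### 3.3 $k$-priority data structures

In the analysis of [8], the centralized $k$-priority data structure is modeled by $\rho=k$ and the hybrid one by $\rho=Pk$. The next theorem bounds the resulting cost, even if the hidden nodes are chosen with full knowledge of the graph.

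**Theorem 3.** *Let $P\ge2$, $\rho\ge1$ and $P\rho\le n^{1-\epsilon}$. W.h.p., every $\rho$-relaxed scheduler satisfies*
$$W=O\Big(P\tau+\frac{P\rho}{\ln n}\Big).$$
*If in addition $np\ge2P\rho$ and $\max\{P,\rho\}\ge2\ln n$, then w.h.p. some $\rho$-relaxed scheduler attains this order.*

*Proof. Upper bound.* We have $Z=O(P\rho L^3)$, so Lemma 6 applies, and $o(P\rho/L)$ relaxations are wasted after the warm-up. Put
$$j=\Big\lceil\frac{100\rho}{\epsilon L}\Big\rceil,\qquad k_1=\lceil\rho n^{\epsilon/10}\rceil,\qquad k_2=\lceil P\rho n^{\epsilon/3}\rceil,\qquad a=\lceil Pn^{\epsilon/5}\rceil.$$
By (1) and Lemma 3(c), w.h.p. $N(D_{k_2})\le P\rho\,n^{-\epsilon/4}$. It therefore suffices to show that $O(\tau+\rho/L)$ phases of the warm-up are $D_{k_2}$-high.

Let $\sigma$ be the least $t$ with $\mu_t(\ln a)\ge PL^5$. It exists and is at most $\ln a\le L$, because $\mu_{\lfloor\ln a\rfloor}(\ln a)=\Omega(a/\sqrt L)$. We claim that $\sigma=O(\tau)$. This is clear if $L/\tau<e(60/\epsilon)^2$. Otherwise, using $(eL/\tau)^\tau\ge\max\{P,L\}$,
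$$\mu_{12\tau}(\ln a)\ge\Big(\frac{\epsilon L}{60\tau}\Big)^{12\tau}\ge\Big(\frac{eL}\tau\Big)^{6\tau}\ge PL^5.$$

Consider the nodes with rank in $(j,k_1]$ whose parent is among $v_1,\dots,v_j$. Their number is a sum of independent indicators. Since $j\le\rho$ for large $n$, its mean is at least
$$j\ln(k_1/j)\ge\max\{10\rho,\epsilon L/10\}.$$
So w.h.p. there are at least $9\rho$ such nodes.

Delete the edges among $v_1,\dots,v_{k_1}$ from the tree on $v_1,\dots,v_{k_2}$. Each of these $9\rho$ nodes becomes the root of its own component, and the components are independent of the deleted edges. Call a component *good* if it has at least $PL^4$ nodes at depth $\sigma$ below its root.

By Lemma 2(b), a component has at least $a$ nodes with probability at least $1-ak_1/(k_2-a)=1-o(1)$. Lemma 2(d), applied to its first $a$ nodes, shows that it is good with probability $1-o(1)$. By Markov's inequality, w.h.p. at least $8\rho$ of the $9\rho$ components are good.

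After $j$ phases the nodes $v_1,\dots,v_j$ are finished, so the roots of these components are settled. Suppose that the warm-up contains $2\sigma+2$ further $D_{k_2}$-high phases. Each skips at most $\rho$ nodes. Hence at most $2\rho$ components contain a skipped node in $\sigma+1$ or more of these phases.

Each of the other good components, of which there are at least $6\rho$, has $\sigma+1$ of these phases without a skip. All its nodes of depth $\sigma$ are therefore finished during the warm-up. This takes at least $6\rho PL^4>6Z$ relaxations, contradicting Lemma 6(a). So at most $j+2\sigma+2=O(\rho/L+\tau)$ phases of the warm-up are $D_{k_2}$-high.

*Lower bound.* Suppose that $\rho\ge2L$, and now let $j=\lfloor\rho/(2L)\rfloor$. In phases $1,\dots,j$, hide every settled active node except the minimum. At the start of phase $t\le j$ exactly $v_1,\dots,v_t$ are finished, so all hidden nodes are children of $v_1,\dots,v_j$. The number of these children is a sum of independent indicators with mean at most $j(L+1)\le(1/2+o(1))\rho$. W.h.p. it is at most $\rho$, so the schedule is admissible.

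The source has w.h.p. at least $d/2\ge P\rho$ neighbors. In each of the $j$ phases, at least $P\rho-Pj-\rho\ge P$ of them are active and not hidden. Each phase thus wastes $P-1$ relaxations, and $W=\Omega(P\rho/L)$.

Suppose next that $P\ge2L$, and use the ideal queue. Then $\tau\ge2$ and $d\ge P$. We have $\mu_1\le P/2$, and $\mu_t=\mu_{t+1}(t+1)/L\le2P/3$ for $2\le t\le\tau/2$. So $\Psi=\Omega(P\tau)$, and Theorem 1 gives $W=\Omega(P\tau)$.

If both conditions hold, take the scheduler with the larger waste. If $\rho<2L\le P$, then $\rho/L<2\le\tau$. If $P<2L\le\rho$, then $\tau\le2\le\rho/L$. In each case the larger term is attained. ∎

## 4 Conclusion

In the phase model of [8], an ideal priority queue with $P=o(n/\ln n)$ wastes work essentially only while the shortest path tree has too few shallow nodes to occupy $P$ processors. Theorem 1 measures this loss to leading order, up to an additive $o(P)$. Under the assumptions of Theorem 3, hiding $\rho$ nodes costs a constant factor and an additive $O(P+P\rho/\ln n)$ on graphs with $np\ge P$.

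Several questions remain. We have not determined the leading constant for $P=\Omega(n/\ln n)$, nor the worst relaxed scheduler on sparse graphs. The temporal relaxation provided by the data structures of [8] restricts which nodes can be hidden, and it may admit a smaller bound. Our results also concern synchronous phases, and asynchronous executions need a separate analysis.
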